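# Polar Secrecy Codes with Optimal Decay of Leakage and Error Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plain polar secrecy code uses a single Arıkan transform, and each of its inputs carries a message bit, a random bit, or a zero. We determine, to first order in the exponent, how fast the mutual information security (MIS) leakage and the error probability of such codes can vanish together. The setting is a degraded wiretap channel formed by two binary-input memoryless symmetric channels with distinct capacities in $(0,1)$. For every $\beta<1/2$ and all large $n=2^m$, we construct plain codes whose unnormalized leakage and successive cancellation error probability are both at most $2^{-n^\beta}$. Their gap to the secrecy capacity is polynomially small. At rates bounded away from zero, no plain code attains $\beta>1/2$ for either quantity. We also show that the known leakage bound, a sum of bit-channel capacities, must diverge for any code whose message and random bits are decoded this reliably.

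## I. Introduction

In Wyner's wiretap model [1], Alice sends a $k$-bit message $\mathbf U$ to Bob over a main channel $W^*$, and Eve observes the transmission through a second channel $W$. A code is judged by its rate, by Bob's error probability $P_e$, and by the MIS leakage $I(\mathbf U;\mathbf Z)$, where $\mathbf Z$ is Eve's observation. Throughout this paper both channels are binary-input memoryless symmetric (BMS), $W$ is degraded with respect to $W^*$, and
$$0<C(W)<C(W^*)<1 .$$
The secrecy capacity is then $C_s=C(W^*)-C(W)$.

Mahdavifar and Vardy [2] achieved $C_s$ under weak secrecy by dividing the inputs of Arıkan's transform [3] into message, random, and frozen bits. We call any code of this form *plain*. They also gave a strongly secure division, but could prove it reliable only for a noiseless main channel.

Mahdavifar and Abbasi [4] studied plain codes at finite length. For fixed $P_e$ they obtained a polynomial gap to $C_s$ and leakage $O(n^{1-1/\overline\mu})$, where $\overline\mu$ bounds the scaling exponent of polar codes. They list strong secrecy for plain codes as open. Their upper bound on the leakage sums Eve's bit-channel capacities over all non-random inputs. Luzzi and Bioglio [5] recently gave a bound of the same form in total variation.

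Without an eavesdropper, polar codes attain error probability $2^{-n^\beta}$ for every $\beta<1/2$ and for no $\beta>1/2$ [6], [7]. Chaining several blocks [8] makes both the leakage and the error probability small, but it leaves the plain class.

The work closest to ours is that of Renes, Renner, and Sutter [9], and we borrow its two-layer layout. An inner polar transform of length $L$ provides reliability, and outer transforms of length $N$ provide secrecy. The usual polarization estimates, applied to each layer, give an error probability of about $2^{-\sqrt L}$ and a leakage of about $2^{-\sqrt N}$. Since $n=LN$, the best common exponent obtained this way is $1/4$.

In this paper we show that reliability and secrecy need not share the block length. Our results for plain codes are as follows.

- For every $\beta<1/2$, the leakage and the error probability under successive cancellation (SC) decoding can both be at most $2^{-n^\beta}$, with a polynomial gap to $C_s$ (Theorem 8). In particular, plain codes achieve $C_s$ with strong secrecy.
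- At rates bounded away from zero, the exponent $1/2$ cannot be exceeded for either quantity, whatever the index sets and the decoder (Proposition 1).
- If Bob recovers the message and random bits with superpolynomially small error, the upper bound used in [4] cannot tend to zero. At error $2^{-n^\beta}$, its sum of capacities is at least $n^{h(\beta)-o(1)}$, where $h$ is the binary entropy function (Proposition 2).

The index sets in Theorem 8 come from a search that we do not know how to perform in polynomial time. For finite output alphabets, Theorem 9 finds index sets with the same exponents in $O(n\log n)$ operations. Its gap to $C_s$ decays as a power of $\log n$.

Section II collects notation and known facts. Section III proves the lower bounds. Section IV develops a new way to bound the leakage from above, and Section V derives the scaling results.

## II. Preliminaries

### A. Notation

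Logarithms are in base 2, and $\|P-P'\|\in[0,1]$ denotes total variation distance. Implied constants, and the meaning of "large", may depend on the two channels and on parameters declared fixed.

For a BMS channel $V$ with uniform input $x$ and output $y$, put $\Theta=\mathbb E[(-1)^x\mid y]$, $T_i(V)=\mathbb E\,\Theta^{2i}$, and $T=T_1$. Let $\alpha_i=1/(2i(2i-1)\ln2)$, so that $\sum_i\alpha_i=1$ and $\alpha_1>1/2$. The capacity and the Bhattacharyya parameter are $C=\sum_i\alpha_iT_i$ and $Z=\mathbb E\sqrt{1-\Theta^2}$. We use the standard inequalities [3], [10]
$$T/2\le C\le T,\qquad 1-C\le Z\le\sqrt{1-T}. \tag{1}$$
Any estimate of $x$ errs with probability at least $Z^2/4$. The two output laws of $V$ are at distance $\mathbb E|\Theta|\le\sqrt T$. If this distance is at most $\epsilon$, then $V$ is degraded with respect to the erasure channel that reveals its input with probability $\epsilon$.

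For $\mathcal S\subseteq\mathbb F_2^L$, let $Q_{\mathcal S}$ be the law of the output of $W^L$ when the input is uniform on $\mathcal S$. By symmetry, adding a fixed vector to the input only relabels the outputs. We use this fact freely.

For a subspace $\mathcal X\subseteq\mathbb F_2^L$, let $I_V(\mathcal X)$ be the mutual information across $V^L$ when the input $\mathbf x$ is uniform on $\mathcal X$. Put
$$D_V(\mathcal X)=L\,C(V)-I_V(\mathcal X)\ge0 .$$
For subspaces $\mathcal Y\subseteq\mathcal X$, the difference $I_V(\mathcal X)-I_V(\mathcal Y)$ is the information that the output carries about the coset $\mathbf x+\mathcal Y$. Hence
$$0\le I_V(\mathcal X)-I_V(\mathcal Y)\le\dim(\mathcal X/\mathcal Y). \tag{2}$$

### B. Polar Codes

Let $n=2^m$ and $G=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$. We index the rows of $G^{\otimes m}$ by words $s\in\{-,+\}^m$ in lexicographic order. Let $p(s)$ and $q(s)$ count the pluses and the minuses in $s$. The row $\mathbf g_s$ has weight $2^{p(s)}$, and column $s$ has weight $2^{q(s)}$. We write $\mathcal C_{\mathcal D}$ for the span of the rows indexed by $\mathcal D$. The rows with $q(s)\le r$ span the Reed–Muller code $\mathrm{RM}(r,m)$. It has distance $2^{m-r}$, and its dual is $\mathrm{RM}(m-r-1,m)$.

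The bit-channels of $V$ are denoted by $V_s$. Their capacities sum to $nC(V)$, and passing to bit-channels preserves degradation [2, Lemma 4]. For a concatenated word $jt$ we have $\mathbf g_{jt}=\mathbf g_j\otimes\mathbf g_t$ and $V_{jt}=(V_j)_t$. Since $Z(V_+)=Z(V)^2$ and $Z(V_-)\le2Z(V)$, every word $t$ of length $\nu$ satisfies
$$Z(V_t)\le\big(2^\nu Z(V)\big)^{2^{p(t)}},\qquad C(V_t)\le2^\nu C(V). \tag{3}$$
We also use [4, Lemma 2]:
$$I_V(\mathcal C_{\mathcal D})\ge\sum_{s\in\mathcal D}C(V_s). \tag{4}$$
This follows from the chain rule, because revealing later frozen bits can only increase the information about an input bit.

Finally, we need three known facts on the speed of polarization. There is an absolute constant $c\in(0,1/2)$ such that the following hold for the bit-channels $V_j$ at length $L=2^\ell$.

- **(P1)** For every BMS channel $V$ and every $L$, $\sum_j\min\{C(V_j),1-C(V_j)\}\le L^{1-c}$. This follows from (1) and the channel-independent geometric decay of the mean of $\sqrt{Z(1-Z)}$ [11], [12].
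- **(P2)** For fixed $V$, at least $LC(V)-O(L^{1-c})$ indices have $Z(V_j)\le2^{-L^c}$ [12], [13].
- **(P3)** For fixed $V$, at least $L(1-C(V))-o(L)$ indices have $Z(V_j)\ge1-2^{-L^c}$ [7, Theorem 3].

### C. Polar Secrecy Codes

**Definition 1** ([2], [4]). A polar secrecy code $(\mathcal A,\mathcal R)$ is given by two disjoint sets of indices, with $k=|\mathcal A|\ge1$. The encoder places the message in $\mathbf v_{\mathcal A}$ and independent uniform bits in $\mathbf v_{\mathcal R}$. It places zeros on the set $\mathcal B$ of remaining indices and transmits $\mathbf vG^{\otimes m}$. The secrecy rate is $R_s=k/n$.

Let $P_{\rm all}\ge P_e$ be the probability that Bob fails to recover $\mathbf v_{\mathcal A\cup\mathcal R}$. Under SC decoding, for any message distribution [2, Proposition 3], [7, Eq. (4)],
$$\max_{s\in\mathcal A\cup\mathcal R}\tfrac14Z(W^*_s)^2\le P_{\rm all}\le\sum_{s\in\mathcal A\cup\mathcal R}Z(W^*_s). \tag{5}$$
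The leakage bound used in [2], [4] is
$$I(\mathbf U;\mathbf Z)\le\min\{\Sigma,k\},\qquad \Sigma:=\sum_{s\notin\mathcal R}C(W_s). \tag{6}$$

## III. Lower Bounds for Polar Secrecy Codes

In this section the message is uniform. We first identify the best decay that one can hope for. The bound on $P_e$ below is the usual row-weight argument [7], and the bound on the leakage is its counterpart for columns.

**Proposition 1.** *There is a constant $K$, depending only on the channels, such that for every polar secrecy code, every decoder, and every $s\in\mathcal A$,*
$$P_e\ge2^{-K2^{p(s)}},\qquad I(\mathbf U;\mathbf Z)\ge2^{-K2^{q(s)}} .$$
*If $R_s$ is bounded away from zero, both quantities are at least $2^{-n^{1/2+o(1)}}$.*

*Proof.* Reveal all inputs other than $v_s$ to Bob. He then faces a repetition code of length $2^{p(s)}$, so $P_e\ge\frac14Z(W^*)^{2\cdot2^{p(s)}}$. Here $Z(W^*)>0$ by (1).

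The matrix $G^{\otimes m}$ is its own inverse, so $v_s$ is the sum of $2^{q(s)}$ transmitted bits. Eve's hard decisions, with ties broken at random, form a binary symmetric channel with correlation $\theta=\mathbb E|\Theta|>0$. By adding $2^{q(s)}$ of them, she sees $v_s$ with correlation $\theta^{2^{q(s)}}$. By (1), $I(\mathbf U;\mathbf Z)\ge\frac12\theta^{2\cdot2^{q(s)}}$.

By Hoeffding's inequality, fewer than $R_sn$ words have $p(s)>m/2+\sqrt{m\ln(2/R_s)}$, and the same is true for $q(s)$. This gives the last claim. ∎

The first argument also shows that
$$P_{\rm all}\ge2^{-K2^{p(s)}}\quad\text{for every }s\in\mathcal A\cup\mathcal R. \tag{7}$$
Light rows must therefore be frozen. Some of them are good for Eve, and this limits what (6) can prove.

**Proposition 2.** *Fix $0<\beta<1/2$. The following hold for all polar secrecy codes of large length $n$.*

1. *There is a constant $b$, depending only on the channels, such that $\Sigma\ge1/2$ whenever some decoder has $P_{\rm all}\le n^{-b}$.*
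2. *If some decoder has $P_{\rm all}\le2^{-n^\beta}$, then $\Sigma\ge n^{h(\beta)-o(1)}$.*
3. *If the SC decoder has $P_{\rm all}\le2^{-n^\beta}$ and $I(\mathbf U;\mathbf Z)\le1$, then $C_s-R_s\ge n^{h(\beta)-1-o(1)}$.*

*Proof.* Let $j$ be the shortest all-plus word with $Z(W_j)\le n^{-2}$. Since $Z(W)<1$, we have $2^{p(j)}=O(m)$. By (3) and (1), every index $s$ with prefix $j$ has $C(W_s)\ge1-1/n$.

Complete $j$ with minuses. By (7), the resulting index is frozen if $P_{\rm all}\le n^{-b}$ and $b$ is large enough. This proves part 1.

If $P_{\rm all}\le2^{-n^\beta}$, then (7) freezes every $s$ with $p(s)<\beta m-\log K$. Every prefix of length $o(m)$ has $n^{h(\beta)-o(1)}$ completions of this kind. Applying this to $j$ proves part 2.

For part 3, apply (P2) to $W^*$ and (P3) to $W$, with $\ell=\lceil\sqrt m\rceil$. Since $C_s>0$, some word $j'$ of this length has $Z(W^*_{j'})\le n^{-2}$ and $C(W_{j'})\le n^{-2}$. By (3), all its completions satisfy $C(W_s^*)-C(W_s)\ge1-2/n$. As above, $n^{h(\beta)-o(1)}$ of them are frozen. Now
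$$
\begin{aligned}
k-1&\le H(\mathbf U\mid\mathbf Z)\le|\mathcal A\cup\mathcal R|-I_W(\mathcal C_{\mathcal A\cup\mathcal R})\\
&\overset{(a)}\le\sum_{s\in\mathcal A\cup\mathcal R}\big(1-C(W_s)\big)\\
&\overset{(b)}\le nC_s-\sum_{s\in\mathcal B}\big(C(W^*_s)-C(W_s)\big)+2n\sqrt{P_{\rm all}} .
\end{aligned}
$$
Here $(a)$ is (4). Step $(b)$ uses $1-C(W_s^*)\le2\sqrt{P_{\rm all}}$ on $\mathcal A\cup\mathcal R$, which follows from (1) and (5). Every term in the last sum is nonnegative by degradation, and part 3 follows. ∎

## IV. Bounding the MIS Leakage by Masking

We now bound the leakage without summing over frozen indices. For $\mathbf x$ uniform on a subspace $\mathcal X$ and a linear functional $\phi$ on $\mathcal X$, write
$$\mathrm{mmse}_{\mathcal X}(\phi)=\mathbb E\,\mathrm{Var}\big((-1)^{\phi(\mathbf x)}\mid\mathbf Z\big),$$
where $\mathbf Z$ is Eve's observation of $\mathbf x$.

**Definition 2.** Let $0<\epsilon,\tau\le1$. A polar secrecy code is *$(\epsilon,\tau)$-masked* if, for every $s\in\mathcal A$, there are a subspace $\mathcal X\subseteq\mathcal C_{\mathcal R}$ and a vector $\mathbf a\in\mathbf g_s+\mathcal C_{\mathcal R}$ such that

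- **(M1)** $\|Q_{\mathcal X}-Q_{\mathcal X+\mathbf a}\|\le\epsilon$;
- **(M2)** $\mathrm{mmse}_{\mathcal X}(\phi)\ge\tau$ for every nonzero linear functional $\phi$ on $\mathcal X$.

The pair $(\mathcal X,\mathbf a)$ appears only in the analysis. It may depend on $s$, and $\mathcal X$ need not be spanned by rows of $G^{\otimes m}$. Condition (M1) gives secrecy. Condition (M2) says that Eve cannot decode any parity of the mask. It will let us impose Reed–Muller constraints on the random bits, for Bob's benefit, while barely changing what Eve sees.

**Lemma 3.** *If a code is $(\epsilon,\tau)$-masked and $k\epsilon\le1/2$, then $I(\mathbf U;\mathbf Z)\le k^2\epsilon+h(k\epsilon)$ for every message distribution.*

*Proof.* The space $\mathcal C_{\mathcal R}$ is a union of cosets of $\mathcal X$, and $\mathcal C_{\mathcal R}+\mathbf g_s=\mathcal C_{\mathcal R}+\mathbf a$. By (M1), flipping one message bit changes the law of $\mathbf Z$ by at most $\epsilon$. Any two messages therefore give laws within $k\epsilon$ of each other.

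Consequently there is a coupling with a copy $\mathbf U'$ of $\mathbf U$ that is independent of $\mathbf Z$ and has $\Pr\{\mathbf U'\ne\mathbf U\}\le k\epsilon$. Then
$$I(\mathbf U;\mathbf Z)=H(\mathbf U'|\mathbf Z)-H(\mathbf U|\mathbf Z)\le H(\mathbf U'|\mathbf U),$$
and Fano's inequality finishes the proof. ∎

### A. A Masked Code Close to the Secrecy Capacity

Put $\Delta=T(W^*)-T(W)$. Under the degrading coupling, Eve's variable $\Theta$ is a conditional expectation of Bob's variable $\Theta^*$. Hence $T_i(W^*)\ge T_i(W)$ for all $i$, and $\Delta=\mathbb E(\Theta^*-\Theta)^2$. This is positive because the capacities differ.

For $0<\eta\le1$, let $W'$ be the channel that uses $W^*$ with probability $\eta$, uses $W$ otherwise, and reports its choice. It lies between $W$ and $W^*$ in the degradation order, and $C(W')=C(W)+\eta C_s$. The next lemma is a strong data processing inequality, proved by the standard tensorization argument (cf. [14]).

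**Lemma 4.** *With $\lambda=\eta\Delta/4$, every subspace $\mathcal X\subseteq\mathbb F_2^L$ satisfies $D_W(\mathcal X)\le(1-\lambda)D_{W'}(\mathcal X)$.*

*Proof.* The quantity $D_V(\mathcal X)$ is the relative entropy of the output law with respect to the output law of a uniform input on $\mathbb F_2^L$. For one input bit with $\mathbb E(-1)^x=\theta$, this relative entropy is
$$d_V(\theta)=\mathbb E\big[(1+\theta\Theta)\log(1+\theta\Theta)\big]=\sum_i\alpha_iT_i(V)\theta^{2i}\le\theta^2 .$$
It follows that $d_{W'}(\theta)\ge d_W(\theta)+\alpha_1\eta\Delta\theta^2\ge(1+2\lambda)d_W(\theta)$.

Let $\theta_b$ and $\theta'_b$ be the conditional means of $(-1)^{x_b}$ given the first $b-1$ outputs of $W$ and of $W'$, respectively. By degradation, $\theta_b$ is a conditional expectation of $\theta'_b$. The chain rule and the convexity of $d_{W'}$ give
$$D_{W'}(\mathcal X)=\sum_b\mathbb E\,d_{W'}(\theta'_b)\ge\sum_b\mathbb E\,d_{W'}(\theta_b)\ge(1+2\lambda)D_W(\mathcal X).$$
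Finally, $(1+2\lambda)^{-1}\le1-\lambda$ because $\lambda\le1/4$. ∎

**Proposition 5.** *For all large $L=2^\ell$ there is an $(L^{-c/4},1/L)$-masked polar secrecy code of length $L$ and rate at least $C_s-O(L^{-c/2})$, with $Z(W_j^*)\le2^{-L^c}$ for all $j\in\mathcal A\cup\mathcal R$.*

*Proof.* Take $\eta=L^{-c/2}$ and define
$$\mathcal J=\{j:Z(W_j^*)\le2^{-L^c}\},\qquad\mathcal R_0=\{j\in\mathcal J:C(W'_j)\ge1/2\}.$$
By (P2), $|\mathcal J|\ge LC(W^*)-O(L^{1-c})$. Together with (1), this gives $\sum_{j\notin\mathcal J}C(W_j^*)=O(L^{1-c})$. By (P1), (4), and $C(W'_j)\le C(W_j^*)$,
$$|\mathcal R_0|\le LC(W')+L^{1-c},\qquad D_{W'}(\mathcal C_{\mathcal R_0})\le\sum_{j\notin\mathcal R_0}C(W_j')=O(L^{1-c}). \tag{8}$$

For a linear code $\mathcal C$ of length $L$, consider the potential
$$F(\mathcal C)=\min_{\mathcal X\subseteq\mathcal C}\big[I_W(\mathcal X)+(1-\lambda)\dim(\mathcal C/\mathcal X)\big],$$
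where the minimum is over subspaces. Truncations of this form are familiar from polymatroid theory [15]. Taking $\mathcal X=\mathcal C$ shows that $F(\mathcal C)\le LC(W)$. In the other direction, Lemma 4 and (2) give
$$D_W(\mathcal X)\le(1-\lambda)\big[D_{W'}(\mathcal C)+\dim(\mathcal C/\mathcal X)\big]$$
for every $\mathcal X\subseteq\mathcal C$. Therefore
$$LC(W)-D_{W'}(\mathcal C)\le F(\mathcal C)\le LC(W). \tag{9}$$

Start with $\mathcal R=\mathcal R_0$. As long as some $j\in\mathcal J\setminus\mathcal R$ would increase $F(\mathcal C_{\mathcal R})$ by more than $\lambda/2$, add it to $\mathcal R$. By (8) and (9), this stops after $O(L^{1-c}/\lambda)=O(L^{1-c/2})$ steps. Set $\mathcal A=\mathcal J\setminus\mathcal R$. Then $|\mathcal A|\ge LC_s-O(L^{1-c/2})$.

It remains to show that the code is masked. Fix $j\in\mathcal A$, and let $\mathcal X'$ attain the minimum in $F(\mathcal C_{\mathcal R\cup\{j\}})$. If $\mathcal X'$ were contained in $\mathcal C_{\mathcal R}$, adding $j$ would increase $F$ by at least $1-\lambda>\lambda/2$. Hence
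$$\mathcal X'=\mathcal X+\langle\mathbf a\rangle,\qquad\mathcal X=\mathcal X'\cap\mathcal C_{\mathcal R},\qquad\mathbf a\in\mathbf g_j+\mathcal C_{\mathcal R},$$
and $\dim(\mathcal C_{\mathcal R\cup\{j\}}/\mathcal X')=\dim(\mathcal C_{\mathcal R}/\mathcal X)$. Every subspace $\mathcal Y\subseteq\mathcal X$ is a candidate in the minimum defining $F(\mathcal C_{\mathcal R})$. The stopping rule therefore gives
$$I_W(\mathcal X')-I_W(\mathcal Y)\le\lambda/2+(1-\lambda)\dim(\mathcal X/\mathcal Y). \tag{10}$$

Take $\mathcal Y=\mathcal X$ in (10). The BMS channel with output laws $Q_{\mathcal X}$ and $Q_{\mathcal X+\mathbf a}$ then has capacity at most $\lambda/2$. By (1), these laws are at distance at most $\sqrt\lambda\le L^{-c/4}$. This is (M1).

Next take $\mathcal Y=\ker\phi$, for a nonzero functional $\phi$ on $\mathcal X$. Since $I_W(\mathcal X)\le I_W(\mathcal X')$, the BMS channel from $\phi(\mathbf x)$ to $\mathbf Z$ has capacity at most $1-\lambda/2$. By (1), $\mathrm{mmse}_{\mathcal X}(\phi)\ge\lambda^2/4\ge1/L$ for large $L$. This is (M2). ∎

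### B. Reed–Muller Extension of a Masked Code

We need two estimates on Reed–Muller weights. Part 1 is an information-set count. Part 2 follows the derivative method of Kaufman, Lovett, and Porat [16]. We include the proofs to obtain the exact form used below.

**Lemma 6.** *Let $N=2^\nu$, and let $A(v)$ be the number of words of weight at most $v$ in $\mathrm{RM}(r,\nu)$, where $v$ is a positive integer.*

1. *If the code has rate $\rho$, then $A(v)\le N(N+1)^{\rho v}$.*
2. *Fix $0<\gamma\le1/10$. If $\nu$ is large and $r\le(1/2+\gamma)\nu$, then $A(v)\le N^{5\gamma v}$ for all $v$.*

*Proof.* The $N$ translates of an information set are again information sets. On average, a translate contains a fraction $\rho$ of the ones of a given word. A word of weight at most $v$ is thus determined by one translate and at most $\rho v$ positions. This proves part 1.

For part 2, put $l=\lceil4\gamma\nu\rceil$. If $v<N^{1/2-\gamma}$, then $A(v)=1$. If $v\ge N2^{-l-4}$, counting all binary words gives $A(v)\le(e2^{l+4})^v\le N^{5\gamma v}$.

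In the remaining range, regard a codeword $w$ of weight at most $v$ as a function on $\mathbb F_2^\nu$. For an $l$-dimensional subspace $H$, put $w_H(x)=\sum_{y\in H}w(x+y)$. This is an $l$-fold derivative of $w$. As a function on $\mathbb F_2^\nu/H$, it has weight at most $v$ and degree at most
$$r-l\le(\nu-l)/2-\gamma\nu .$$
By Hoeffding's inequality, it lies in a Reed–Muller code of rate at most $N^{-2\gamma^2}$.

For fixed $x$ and uniformly random $H$, we have $w_H(x)\ne w(x)$ with probability at most $v2^l/N\le1/16$. With $2\nu+1$ independent subspaces, the majority of the values $w_H(x)$ is wrong with probability at most $2^{2\nu+1}16^{-\nu-1}<1/N$. Some choice of subspaces therefore makes the majority correct at every $x$.

Thus $w$ is determined by $2\nu+1$ pairs $(H,w_H)$. There are at most $N^\nu$ subspaces, so part 1 gives
$$\log A(v)\le(2\nu+1)\big[\nu(\nu+1)+vN^{-2\gamma^2}\log(N+1)\big].$$
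Since $v\ge N^{1/2-\gamma}$, this is at most $v\le5\gamma\nu v$ for large $\nu$. ∎

Fix $0<\gamma\le\delta\le1/10$, and put
$$r_1=\lfloor(1/2-\gamma)\nu\rfloor,\qquad r_2=\lfloor(1/2+\delta)\nu\rfloor,\qquad\mathcal O_i=\mathrm{RM}(r_i,\nu).$$
The *extension* of a polar secrecy code $(\mathcal A,\mathcal R)$ of length $L$ is the polar secrecy code of length $LN$ with index sets
$$
\begin{aligned}
\widetilde{\mathcal A}&=\{jt:\ j\in\mathcal A,\ r_1<q(t)\le r_2\},\\
\widetilde{\mathcal R}&=\{jt:\ j\in\mathcal R,\ q(t)\le r_2\}\cup\{jt:\ j\in\mathcal A,\ q(t)\le r_1\},
\end{aligned}
$$
where $t$ ranges over $\{-,+\}^\nu$. The extension is again a plain code.

**Proposition 7.** *Let $\nu$ be large in terms of $\gamma$ and $\delta$. Suppose that $(\mathcal A,\mathcal R)$ is $(\epsilon,\tau)$-masked, and that*
$$\epsilon\le N^{-11\gamma},\qquad L/\tau\le N^{\delta^2},\qquad Z(W_j^*)\le\frac1{2N}\ \text{ for all }j\in\mathcal A\cup\mathcal R .$$
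*Put $\xi=2^{-N^{1/2-\delta}}$. Then the extension has the following properties.*

1. *Its rate is lower than that of $(\mathcal A,\mathcal R)$ by at most $2N^{-2\gamma^2}$.*
2. *$Z(W_s^*)\le\xi$ for all $s\in\widetilde{\mathcal A}\cup\widetilde{\mathcal R}$.*
3. *It is $(\xi,\tau/4)$-masked.*

*Proof.* Part 1 follows from Hoeffding's inequality. Part 2 follows from (3), because $p(t)\ge(1/2-\delta)\nu$.

For part 3, fix $jt\in\widetilde{\mathcal A}$, and let $(\mathcal X,\mathbf a)$ be the pair for $j$ in Definition 2. Define
$$\widetilde{\mathcal X}=(\mathcal X\otimes\mathcal O_2)\oplus(\mathbf a\otimes\mathcal O_1),\qquad\widetilde{\mathbf a}=\mathbf a\otimes\mathbf g_t .$$
The sum is direct because $\mathbf a\notin\mathcal C_{\mathcal R}$. We have $\mathbf a-\mathbf g_j\in\mathcal C_{\mathcal R}$, $\mathcal O_1\subseteq\mathcal O_2$, and $\mathbf g_t\in\mathcal O_2$. Hence $\widetilde{\mathcal X}\subseteq\mathcal C_{\widetilde{\mathcal R}}$ and $\widetilde{\mathbf a}\in\mathbf g_{jt}+\mathcal C_{\widetilde{\mathcal R}}$.

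We view words as $L\times N$ arrays. A uniform element of $\widetilde{\mathcal X}$ is $\mathbf X+\mathbf a\otimes\mathbf e$, where $\mathbf X$ and $\mathbf e$ are independent and uniform on $\mathcal X\otimes\mathcal O_2$ and $\mathcal O_1$.

The following observation will be used twice. Let $\mathcal D$ be an additive code of length $N$ and distance at least $d$. Suppose that it has at most $\Gamma^v$ words of weight at most $2v$, for each integer $v\ge d/2$. By taking differences, every coset has at most one word of weight below $d/2$, and at most $\Gamma^v$ words of each weight $v\ge d/2$. So if $0\le z\le1$ and $\Gamma z\le1$, then with $S=N(\Gamma z)^{d/2}$,
$$\sum_{w\in\mathcal D\setminus\{0\}}z^{|w|}\le S,\qquad\sum_{w\in\mathcal D'}z^{|w|}\le z+S\quad\text{for each coset }\mathcal D'\ne\mathcal D. \tag{11}$$

*Step 1: an erasure-type upgrade of Eve's channel.* Let $\mathbf x$ be uniform on $\mathcal X$, with output $\mathbf Z$. Draw $\mathbf x'$ from the posterior given $\mathbf Z$, conditionally independently of $\mathbf x$, and put $\mathbf f=\mathbf x+\mathbf x'$.

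By channel symmetry, $(\mathbf x+\mathbf y,\mathbf f)$ has the same law as $(\mathbf x,\mathbf f)$ for every $\mathbf y\in\mathcal X$. So $\mathbf f$ is independent of $\mathbf x$. Exchanging $\mathbf x$ and $\mathbf x'$ shows that the law of $\mathbf Z$ given $(\mathbf x,\mathbf f)$ is unchanged when $\mathbf x$ is replaced by $\mathbf x+\mathbf f$. Therefore $W^L$, restricted to inputs in $\mathcal X$, is degraded with respect to the channel
$$\mathbf x\longmapsto(\mathbf f,\ \mathbf x+\langle\mathbf f\rangle). \tag{12}$$
By (M2), every nonzero functional $\phi$ on $\mathcal X$ satisfies
$$\Pr\{\phi(\mathbf f)=1\}=\tfrac12\mathrm{mmse}_{\mathcal X}(\phi)\ge\tau/2. \tag{13}$$

*Step 2: the columns of $\mathbf X$ look independent to Eve.* Pass the columns through independent copies of (12), with vectors $\mathbf f_1,\dots,\mathbf f_N$. Let $w=(\phi_1,\dots,\phi_N)$ be a tuple of functionals on $\mathcal X$, and let $|w|$ count its nonzero entries. Call $w$ *visible* if $\phi_b(\mathbf f_b)=0$ for all $b$. By (13), $w$ is visible with probability at most $(1-\tau/2)^{|w|}$.

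Let $\mathcal D$ be the space of tuples that annihilate $\mathcal X\otimes\mathcal O_2$. In coordinates, these are arrays with $\dim\mathcal X\le L$ rows, each in $\mathcal O_2^\perp$. The code $\mathcal O_2^\perp$ has distance at least $d=N^{1/2+\delta}$ and rate at most $N^{-2\delta^2}$. By Lemma 6, for $v\ge d/2$ the number of tuples in $\mathcal D$ of weight at most $2v$ is at most
$$\big[N(N+1)^{2vN^{-2\delta^2}}\big]^L\le\exp\big(3vLN^{-2\delta^2}\ln(N+1)\big)\le e^{\tau v/4}.$$
The last step uses $L\le\tau N^{\delta^2}$. Thus (11) applies with $z=1-\tau/2$ and $\Gamma=e^{\tau/4}$. Since $\tau\ge N^{-\delta^2}$, the resulting value of $S$ satisfies
$$S_1\le N\exp(-\tau N^{1/2+\delta}/8)\le2^{-\sqrt N}.$$

So, with probability at least $1-S_1$, no nonzero tuple in $\mathcal D$ is visible. On this event the linear map $\mathcal X\otimes\mathcal O_2\to\prod_b\mathcal X/\langle\mathbf f_b\rangle$ is onto. The observed cosets are then uniform, exactly as they would be for independent uniform columns. By data processing,
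$$\|Q_{\mathcal X\otimes\mathcal O_2}-Q_{\mathcal X\otimes\mathbb F_2^N}\|\le S_1. \tag{14}$$
The same bound holds after any fixed shift of the input.

*Step 3: condition (M1).* Make the columns of $\mathbf X$ independent and uniform on $\mathcal X$. For a shift $\mathbf a\otimes\mathbf y$, Eve then sees $\mathbf e+\mathbf y$ through $N$ independent uses of the BMS channel with output laws $Q_{\mathcal X}$ and $Q_{\mathcal X+\mathbf a}$. By (M1), this channel is degraded with respect to the erasure channel that reveals each bit with probability $\epsilon$.

The revealed bits are uniform for every $\mathbf y$, unless their positions contain the support of a nonzero word of $\mathcal O_1^\perp$. By Lemma 6, (11) applies to $\mathcal O_1^\perp$ with $d=N^{1/2-\gamma}$, $\Gamma=N^{10\gamma}$, and $z=\epsilon$. The exceptional event therefore has probability at most
$$S_2:=N\cdot N^{-\gamma N^{1/2-\gamma}/2}\le\xi/2 .$$
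Compare $\mathbf y=\mathbf 0$ with $\mathbf y=\mathbf g_t$, and use (14) for each. This gives
$$\|Q_{\widetilde{\mathcal X}}-Q_{\widetilde{\mathcal X}+\widetilde{\mathbf a}}\|\le2S_1+S_2\le\xi .$$

*Step 4: condition (M2).* Let $\psi$ be a nonzero functional on $\widetilde{\mathcal X}$.

Suppose first that $\psi$ does not vanish on $\mathcal X\otimes\mathcal O_2$. Reveal $\mathbf e$ to Eve and upgrade her channel to (12). Both changes can only lower the mmse. The value of $\psi$ is then uniform given her observations, unless some visible tuple agrees with $\psi$ on $\mathcal X\otimes\mathcal O_2$. The tuples that agree with $\psi$ there form a coset of $\mathcal D$ other than $\mathcal D$ itself. By (11),
$$\mathrm{mmse}_{\widetilde{\mathcal X}}(\psi)\ge1-(1-\tau/2)-S_1\ge\tau/4 .$$

Otherwise $\psi$ is a nonzero functional of $\mathbf e$ alone. By (14), making the columns of $\mathbf X$ independent changes the law of $(\mathbf e,\mathbf Z)$ by at most $S_1$. It changes the mmse by at most $4S_1$, since the squared error is at most 4. Now upgrade to the erasure channel of Step 3. The value of $\psi$ is uniform unless the revealed positions contain the support of a word in a certain nontrivial coset of $\mathcal O_1^\perp$. By (11),
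$$\mathrm{mmse}_{\widetilde{\mathcal X}}(\psi)\ge1-\epsilon-S_2-4S_1\ge\tau/4 .$$
This completes the proof. ∎

## V. Finite-Length Scaling at the Optimal Exponent

### A. Polynomial Gap to the Secrecy Capacity

One extension of the code in Proposition 5 matches the exponent in Proposition 1.

**Theorem 8.** *Let $W$ and $W^*$ be BMS channels, with $W$ degraded with respect to $W^*$ and $0<C(W)<C(W^*)<1$. Fix $0<\beta<1/2$. For all large $n=2^m$ there is a polar secrecy code of length $n$ with the following properties.*

1. *Gap to the secrecy capacity: $C_s-R_s\le O(n^{-\kappa})$, where $\kappa=c_1(1/2-\beta)^4$ and $c_1>0$ is an absolute constant.*
2. *Security: $I(\mathbf U;\mathbf Z)\le2^{-n^\beta}$ for every distribution of $\mathbf U$.*
3. *Reliability: under SC decoding, $P_e\le P_{\rm all}\le2^{-n^\beta}$.*

*Proof.* For fixed $0<\delta\le1/10$, put
$$\ell=\lfloor\delta^2m/4\rfloor,\qquad\nu=m-\ell,\qquad\gamma=c\delta^2/200 .$$
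Take the code of length $L=2^\ell$ from Proposition 5. For large $n$ we have $\sqrt n\le N\le n$, and so
$$L^{-c/4}\le2n^{-c\delta^2/16}\le N^{-11\gamma},\qquad L^2\le N^{\delta^2},\qquad2^{-L^c}\le\frac1{2N}.$$
Proposition 7 therefore applies. Moreover, $N^{1/2-\delta}\ge n^{1/2-2\delta}$. Writing $\zeta=2^{-n^{1/2-2\delta}}$, we obtain a code of length $n$ that is $(\zeta,1/(4n))$-masked and satisfies
$$Z(W_s^*)\le\zeta\ \text{ on all non-frozen indices},\qquad C_s-R_s\le O(L^{-c/2})+2N^{-2\gamma^2}=O(n^{-\gamma^2}). \tag{15}$$

Now choose $\delta=(1/2-\beta)/5$. Part 1 holds with $\kappa=\gamma^2$. Lemma 3 gives $I(\mathbf U;\mathbf Z)\le n^2\zeta+h(n\zeta)$, and (5) gives $P_{\rm all}\le n\zeta$. Since $1/2-2\delta>\beta$, both are at most $2^{-n^\beta}$ for large $n$. ∎

**Remark 1.** By Proposition 2, the bound (6) is at least $n^{h(\beta)-o(1)}$ for these codes. When $\beta$ is close to $1/2$, it allows an almost linear number of leaked bits, while the true leakage is at most $2^{-n^\beta}$.

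**Remark 2.** Our exponent $\kappa$ is smaller than the gap exponent obtained in [4] under weak secrecy and a fixed error probability. Some loss is unavoidable as $\beta\to1/2$. By part 3 of Proposition 2, any codes satisfying parts 2 and 3 of Theorem 8 have $\kappa\le1-h(\beta)$, which is of order $(1/2-\beta)^2$. We have not determined the best $\kappa$.

### B. Finding the Index Sets Efficiently

The only costly step above is the evaluation of $F$ in Proposition 5. Since the extension preserves masking, this step can be performed at a very small length and followed by two extensions. We count arithmetic operations, comparisons, square roots, and logarithms of real numbers at unit cost.

**Theorem 9.** *In the setting of Theorem 8, suppose also that both channels have finite output alphabets. For all large $n=2^m$, one can compute in $O(n\log n)$ operations a polar secrecy code that satisfies parts 2 and 3 of Theorem 8 and has*
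$$C_s-R_s\le O\big((\log n)^{-c_2}\big),$$
*where $c_2>0$ is an absolute constant.*

*Proof.* Let $n_1$ be the least power of two that is at least $m^4$. Construct the code in (15) at length $n_1$, with $\delta=1/10$. It is $(2^{-m^{1.2}},1/(4n_1))$-masked. Bob's non-frozen bit-channels have $Z\le2^{-m^{1.2}}$, and the gap to $C_s$ is $O(m^{-c_2})$.

Extend this code with $N=n/n_1$ and $\gamma=\delta=(1/2-\beta)/5$. All three hypotheses of Proposition 7 hold for large $n$, and $N^{1/2-\delta}\ge n^{1/2-2\delta}$. The additional loss in rate is polynomially small in $n$. Security and reliability follow from Lemma 3 and (5) as before.

Proposition 5 is used only at a length $L\le n_1^{1/400}$, so $L^2=o(m)$. There are at most $2^{L^2}$ subspaces of $\mathbb F_2^L$. Each mutual information or bit-channel parameter at this length can be computed in $2^{O(L)}$ operations. The search therefore costs $n^{o(1)}$ operations. Listing the final index sets requires only counting the minuses in each index, which takes $O(n\log n)$ operations. ∎
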